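# The Optimal Convergence Rate of Equal-Weight Grids for Multidimensional Markovian Decision Problems with Transition Densities of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rust (1997a) bounded the error of the embedded $N$-state approximation to a finite-action Markovian decision process on $[0,1]^d$ by the discrepancy $D_N^*$ of its grid. His bound requires the unknown value function, multiplied by the transition density, to have bounded Hardy–Krause variation. The maximum in Bellman's equation can destroy this property when $d\ge3$. This paper assumes only that utility is bounded and measurable and that the transition densities have uniformly bounded variation in the next state. For $d\ge2$, a randomized algorithm tailors an equal-weight grid to the problem in $O(N^2(\log N)^d)$ operations. On this grid the unmodified embedded problem has root mean square uniform error $O((\log N)^{d-1/2}/N)$. The order is exact: for one fixed problem, with discontinuous utility, no equal-weight grid does better. If the densities have bounded mixed derivatives of order $r\ge2$, tailored grids with nonnegative weights attain $N^{-r}$ up to logarithms. Low discrepancy alone is not enough. For models with unconstrained actions that are twice continuously differentiable in the current state, every grid has error $O((D_N^*)^{2/d})$, and for $d\ge3$ some low discrepancy grids attain this order on a problem with linear utilities. All constants may depend on $d$.

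## 1. Introduction

This paper determines how accurately a continuous-state Markovian decision process (MDP) with finitely many actions can be approximated by an embedded MDP on $N$ of its states. The value function $V$ solves Bellman's equation

$$V(s)=\max_{a\in A(s)}\Big[u(s,a)+\beta\int V(s')p(s'|s,a)\,ds'\Big],\qquad s\in S=[0,1]^d. \tag{1.1}$$

Rust (1997a,b) chooses a *grid* $\{s_1,\dots,s_N\}$ and replaces the integral by an average with weights proportional to $p(s_i|s,a)$. The resulting finite MDP can be solved by policy iteration, and its solution $V_N$ extends to all of $S$ without interpolation.

Theorem 2.1 of Rust (1997a) states that $\|V-V_N\|=O(D_N^*)$, where $D_N^*$ is the star discrepancy of the grid. Low discrepancy grids therefore give the rate $(\log N)^d/N$. The constant involves two Hardy–Krause variations,

$$K_1=\sup_{s,a}\mathcal V\big(V(\cdot)p(\cdot|s,a)\big),\qquad K_2=\sup_{s,a}\mathcal V\big(p(\cdot|s,a)\big),$$

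and the theorem needs both to be finite. Finiteness of $K_2$ can be checked from the model. Finiteness of $K_1$ is a hypothesis about the solution, and it fails in very simple problems. The value function typically has a kink where the optimal action changes, and Owen (2005) showed that $\max(0,s^{(1)}+\dots+s^{(d)}-\tfrac12)$ has infinite variation for $d\ge3$.

Later work obtains rates near $1/N$ under smoothness conditions. Rust, Traub and Woźniakowski (2002) treat quasi-linear contractions, in which a smooth function takes the place of the maximum. Chen (2025) obtains $(\log N)^{d-1}/N$ for smooth discrete choice models. When the maximum is retained, the best rate I know for the embedded MDP whose exponent is valid in all dimensions is the Monte Carlo rate $N^{-1/2}$ of Rust (1997b). See also Kristensen, Mogensen, Moon and Schjerning (2021).

I drop the hypothesis on $K_1$ and keep the embedded MDP unchanged. What changes is the choice of grid. For $d\ge2$, bounded measurable $u$ and $K_2<\infty$, the bounds are as follows, in root mean square when the grid is random:

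$$\|V-V_N\|=\begin{cases}
O\big((D_N^*)^{2/d}\big)&\text{any grid, if }A(s)=A\text{ and }u,p\text{ are uniformly }C^2\text{ in }s,\\[2pt]
O\big(N^{-1/2}\big)&\text{independent uniform points},\\[2pt]
O\big((\log N)^{d-1/2}/N\big)&\text{tailored grids},\\[2pt]
O\big(N^{-r}(\log N)^{(r+1)(d-1)}\big)&\text{tailored weighted grids, if }p\text{ has mixed smoothness }r\ge2\text{ in }s'.
\end{cases}\tag{1.2}$$

The third line is the main result (Theorem 3.1). Its order is optimal among equal-weight grids, including the power of the logarithm (Theorem 4.1). For fixed $\beta$, building the grid costs only logarithmic factors more than writing down the $N\times N$ transition matrices.

Two further results explain why the grid is tailored. For $d\ge3$ the first line of (1.2) is attained by low discrepancy grids (Theorem 5.2). For $d\ge4$, no grid chosen in advance attains the third line uniformly over problems with linear utilities (Proposition 5.1).

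The construction starts from about $N^2$ random points and repeatedly discards half of them. Repeated halving is the classical transference principle, as used by Aistleitner, Bilyk and Nikolov (2018), Dwivedi and Mackey (2024) and Bansal and Jiang (2025). The exponent $d-\frac12$ comes from Nikolov's (2017) treatment of boxes, and I use the balancing algorithm of Aden-Ali (2026), which builds on Liu, Sah and Sawhney (2022). If $V$ were known, a small variation of these arguments would give a good grid.

The difficulty is that $V$ is unknown, and the grid must be far more accurate than any cheap estimate of it. I balance each halving against a separate pilot solution, whose size is inversely proportional to the number of points being halved. The pilot's error then enters only after multiplication by the sampling error of that halving. This allocation is in the spirit of multilevel Monte Carlo (Heinrich, 1998; Giles, 2008).

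Section 2 reviews embedded MDPs and derives the basic error bound. Section 3 constructs tailored grids. Section 4 presents a test problem on which no equal-weight grid converges faster. Section 5 treats grids chosen in advance, and Section 6 concludes.

## 2. Background on Embedded MDPs and Approximation Error Bounds

Throughout, $\|\cdot\|$ is the supremum norm on $S$, $\lambda$ is Lebesgue measure, and $s^{(j)}$ is the $j$th coordinate of $s$. Inequalities between points hold coordinatewise. Positive constants $c,C$ depend only on $d$. For a random variable $Z$ and for $N\ge2$, put

$$\operatorname{rms}Z=(\mathbb EZ^2)^{1/2},\qquad \omega_N=\frac{(\log N)^{d-1/2}}{N}.$$

### 2.1 Definitions of DDPs and Embedded MDPs

**Definition 2.1:** *A discrete decision process (DDP) on $S$ consists of a finite action set $A$, nonempty constraint sets $A(s)\subseteq A$, a bounded utility $u$, a transition density $p(s'|s,a)$ and a discount factor $\beta\in(0,1)$. All of these objects are Borel measurable.*

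Write $E_aW(s)=\int W(s')p(s'|s,a)ds'$ and $B=\|u\|/(1-\beta)$, so that $\|V\|\le B$.

**Definition 2.2:** *A weighted grid $P$ is a list $s_1,\dots,s_N\in S$, with repetitions allowed, together with weights $w_i\ge0$ summing to one. Its empirical measure is $\lambda_P=\sum_iw_i\delta_{s_i}$. A grid is a weighted grid with all $w_i=1/N$. The embedded MDP has Markov and Bellman operators*

$$E_{a,P}W(s)=\frac{\sum_iw_iW(s_i)p(s_i|s,a)}{\sum_iw_ip(s_i|s,a)},\qquad \Gamma_PW(s)=\max_{a\in A(s)}\big[u(s,a)+\beta E_{a,P}W(s)\big].\tag{2.1}$$

*If the denominator vanishes, put $E_{a,P}W(s)=\sum_iw_iW(s_i)$.*

The operator $\Gamma_P$ is a contraction with modulus $\beta$. Its fixed point $V_P$ is the function called $V_N$ above, and $\|V_P\|\le B$. Equal weights give equation (2.16) of Rust (1997a). General weights give the form used by Tauchen and Hussey (1991).

Let $\|g\|_{HK}=|g(\mathbf 1)|+\mathcal V(g)$, where $\mathcal V$ is Hardy–Krause variation anchored at $\mathbf 1=(1,\dots,1)$. The only standing regularity assumption is

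$$K=\sup_{s,a}\|p(\cdot|s,a)\|_{HK}<\infty.\tag{2.2}$$

Since a density integrates to one, $K_2\le K\le1+2K_2$. Also $p\le K$, so $\Lambda=K/(1-\beta)\ge1$.

### 2.2 Deriving Error Bounds from Weighted Discrepancies

For a signed measure $\nu$ on $S$, let $\|\nu\|_*=\sup_z|\nu([0,z])|$, and let $f\nu$ be the measure with density $f$ relative to $\nu$. For bounded Borel $f$ define

$$D(f,P)=\|f(\lambda_P-\lambda)\|_*,\qquad e_P(f)=\sup_{s,a}\Big|\int f\,p(\cdot|s,a)\,d(\lambda_P-\lambda)\Big|.$$

The star discrepancy is $D_N^*=D(1,P)$. The next lemma moves $V$ out of the variation and into the discrepancy. Its second inequality is a signed form of the Koksma–Hlawka inequality of Aistleitner and Dick (2015).

**Lemma 2.1:** *For every weighted grid $P$ and bounded Borel $f$,*

$$\|V-V_P\|\le\frac{\beta}{1-\beta}\big[e_P(V)+Be_P(1)\big],\qquad e_P(f)\le KD(f,P).\tag{2.3}$$

**Proof:** Fix $s,a$, and put $g=p(\cdot|s,a)$ and $\bar g=\int g\,d\lambda_P$. We have $\bar g\,E_{a,P}V(s)=\int Vg\,d\lambda_P$, even when $\bar g=0$. Hence

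$$E_{a,P}V(s)-E_aV(s)=\int Vg\,d(\lambda_P-\lambda)+(1-\bar g)E_{a,P}V(s).$$

Thus $\|\Gamma_PV-V\|\le\beta[e_P(V)+Be_P(1)]$, and the contraction property gives the first inequality.

For the second, take a product partition of $S$ whose nodes include the grid points. Let $\pi(x)$ be the smallest node that is at least $x$. Summation by parts gives

$$g(\pi(x))=\sum_z\gamma_z1\{x\le z\},$$

where $z$ runs over the nodes and $\pm\gamma_z$ is the mixed forward difference of $g$ at $z$ in the coordinates with $z^{(j)}<1$. So $\sum_z|\gamma_z|\le K$, and

$$\Big|\int (g\circ\pi) f\,d(\lambda_P-\lambda)\Big|\le KD(f,P).$$

Now let the mesh tend to zero. At the grid points $g\circ\pi=g$. Also $g\circ\pi\to g$ boundedly and almost everywhere, because functions of bounded variation are Riemann integrable. ∎

I also use two standard maximal inequalities. They follow from the entropy bounds for Vapnik–Chervonenkis classes, applied to the boxes $[0,z]$ (van der Vaart and Wellner, 1996, Sections 2.2, 2.6 and 2.14).

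**Lemma 2.2:** *Let $f$ be bounded and Borel.*

*(i) If $X$ consists of $m$ independent draws from a probability measure $\mu$, then $\operatorname{rms}\|f(\lambda_X-\mu)\|_*\le C\|f\|/\sqrt m$.*

*(ii) If $x_1,\dots,x_m$ are fixed and $g_1,\dots,g_m$ are independent standard normals, then $\operatorname{rms}\|\sum_ig_if(x_i)\delta_{x_i}\|_*\le C\|f\|\sqrt m$.*

In particular, a grid $R$ of $n$ independent uniform points satisfies

$$\operatorname{rms}\|V-V_R\|\le C\Lambda B/\sqrt n.\tag{2.4}$$

## 3. Error Bounds for Tailored Grids

Operation counts refer to real arithmetic. One operation may be an evaluation of $u$, $p$, $\exp$ or the relation $a\in A(s)$, or a uniform or normal draw.

### 3.1 Halving a Grid Via Vector Balancing

**Aden-Ali's Theorem** (2026, Theorem 1): *Given vectors $v_1,\dots,v_m$ of Euclidean norm at most one, a randomized algorithm chooses signs $\varepsilon_t\in\{\pm1\}$ such that each partial sum $\sum_{i\le t}\varepsilon_iv_i$ is a sum of three, possibly dependent, standard Gaussian vectors.*

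His algorithm stores three vectors, whose initial values are independent across coordinates. Step $t$ computes their inner products with $v_t$ and adds multiples of $v_t$ to them. If coordinates are generated on first use, step $t$ touches only the nonzero coordinates of $v_t$.

**Lemma 3.1:** *Given a grid $X$ of $2m$ points and the values on $X$ of a bounded function $W$, one can select a random grid $Y$ consisting of $m$ of these points, in $O(m(\log 2m)^d)$ operations, such that*

$$\operatorname{rms}\|f(\lambda_Y-\lambda_X)\|_*\le C\|f\|/\sqrt m\quad\text{for every fixed bounded }f,\tag{3.1}$$

$$\operatorname{rms}\|f(\lambda_Y-\lambda_X)\|_*\le C\|f\|(\log 2m)^{d-1/2}/m\quad\text{for }f=1\text{ and }f=W.\tag{3.2}$$

**Proof:** Rescale $W$ so that its largest absolute value on $X$ is one, unless it vanishes there. Number the points $x_1,\dots,x_{2m}$ by increasing first coordinate. Rank them in each other coordinate, breaking ties arbitrarily.

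Call a product of $d-1$ dyadic intervals of ranks a *cell*, and let $L=\lceil\log_22m\rceil+1$. Each point lies in $L^{d-1}$ cells. The points satisfying $x^{(j)}\le z^{(j)}$ for all $j\ge2$ form a disjoint union of at most $L^{d-1}$ cells.

Let $\phi_i$ be the indicator vector of the cells containing $x_i$, divided by $L^{(d-1)/2}$. It is a unit vector. With $e_t$ the $t$th coordinate vector of $\mathbb R^m$, put

$$v_t=\tfrac13\Big(\phi_{2t-1}-\phi_{2t},\ \ W(x_{2t-1})\phi_{2t-1}-W(x_{2t})\phi_{2t},\ \ e_t\Big).$$

Then $|v_t|^2\le(4+4+1)/9=1$. Apply Aden-Ali's Theorem. Keep $x_{2t-1}$ if $\varepsilon_t=1$, and keep $x_{2t}$ otherwise. This gives

$$\lambda_Y-\lambda_X=\frac1{2m}\sum_t\varepsilon_t(\delta_{x_{2t-1}}-\delta_{x_{2t}}).$$

The third block of the full sum shows that $\varepsilon/3$ is a sum of three standard Gaussian vectors. Lemma 2.2(ii), applied separately to the odd and even points, and the triangle inequality give (3.1).

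Now let $f=1$ or $f=W$. The constraint $x^{(1)}\le z^{(1)}$ selects the first $t$ pairs, for some $t$, and at most one further point. So, up to an error of at most one,

$$2m\int_{[0,z]}f\,d(\lambda_Y-\lambda_X)=\Big\langle\sum_{i\le t}\varepsilon_iv_i,\ b\Big\rangle.$$

Here $b$ is $3L^{(d-1)/2}$ times the indicator of at most $L^{d-1}$ cells, placed in the block belonging to $f$. Thus $|b|\le3L^{d-1}$. At most $(2m+1)^d$ pairs $(t,b)$ occur. Each inner product is a sum of three centered normals with standard deviation at most $3L^{d-1}$. Their largest absolute value therefore has root mean square at most $CL^{d-1}\sqrt L$, which proves (3.2).

Each $v_t$ has $O(L^{d-1})$ nonzero coordinates. Storing coordinates in a search tree gives the operation count. ∎

### 3.2 Tailoring a Grid Via Pilot Solutions

**Definition 3.1:** *Let $J=\lceil\log_2N\rceil$, $m_j=2^jN$, $n_j=\lceil N/2^j\rceil$ and $T=\lceil(\log N)/(1-\beta)\rceil$. Draw a grid $X_J$ of $m_J$ independent uniform points. For $j=J-1,\dots,0$, carry out two steps:*

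1. *Draw a fresh grid $R_j$ of $n_j$ independent uniform points. Form the pilot solution $W_j=\Gamma_{R_j}^T0$ by $T$ successive approximations, and evaluate it on $X_{j+1}$.*
2. *Apply Lemma 3.1 to $X_{j+1}$ and $W_j$, obtaining a grid $X_j$ of $m_j$ points.*

*The tailored grid is $P=X_0$.*

The algorithm does not need to know $K$ or $B$, and no pilot problem has more than $N$ states.

**Theorem 3.1:** *For every DDP satisfying (2.2) and every $N\ge2$, the tailored grid has $\operatorname{rms}D_N^*\le C\omega_N$ and*

$$\operatorname{rms}\|V-V_P\|\le C\,\frac{\beta KB}{1-\beta}\cdot\frac{(\log N)^{d-1/2}+\Lambda\log N}{N}.\tag{3.3}$$

*For $d\ge2$ the right side is $O(\omega_N)$. The number of operations is at most*

$$CN^2\big[(\log N)^d+|A|(\log N)/(1-\beta)\big].$$

**Proof:** We have $\|W_j\|\le B$ and $\|W_j-V_{R_j}\|\le\beta^TB\le B/N$. By (2.4),

$$\operatorname{rms}\|V-W_j\|\le C\Lambda B/\sqrt{n_j}.$$

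Put $\nu_j=\lambda_{X_j}-\lambda_{X_{j+1}}$. Telescoping gives

$$D(V,P)\le D(V,X_J)+\sum_{j<J}\|W_j\nu_j\|_*+\sum_{j<J}\|(V-W_j)\nu_j\|_*.$$

Since $m_J\ge N^2$, Lemma 2.2(i) bounds the root mean square of the first term by $CB/N$.

For the other terms, condition on $X_{j+1}$ and $R_j$. This fixes both $W_j$ and $V-W_j$. Inequality (3.2) gives

$$\operatorname{rms}\|W_j\nu_j\|_*\le CB(\log2m_j)^{d-1/2}/m_j\le C2^{-j}B\omega_N.$$

Inequality (3.1) gives

$$\operatorname{rms}\|(V-W_j)\nu_j\|_*\le\frac{C\operatorname{rms}\|V-W_j\|}{\sqrt{m_j}}\le\frac{C\Lambda B}{\sqrt{n_jm_j}}\le\frac{C\Lambda B}{N}.$$

Summing over $j$,

$$\operatorname{rms}D(V,P)\le CB\big(\omega_N+\Lambda(\log N)/N\big).\tag{3.4}$$

The same telescoping with $f=1$ has no pilot term and gives $\operatorname{rms}D(1,P)\le C\omega_N$. Lemma 2.1 now yields (3.3).

The successive approximations cost $C|A|T\sum_jn_j^2\le C|A|TN^2$ operations. Evaluating $W_j$ on $X_{j+1}$ takes one application of (2.1) at each point. This costs $C|A|m_jn_j\le C|A|N^2$ for each of the $J$ levels. Since $m_J<2N^2$, the halvings cost $CN^2(\log N)^d$ in all. ∎

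The following existence statement is a weighted version of the theorem of Aistleitner, Bilyk and Nikolov (2018).

**Corollary 3.1:** *For every Borel probability measure $\mu$ on $S$, every bounded Borel $f$ and every $N\ge2$, there is a grid with*

$$\|\lambda_P-\mu\|_*\le C\omega_N,\qquad \|f(\lambda_P-\mu)\|_*\le C\|f\|\omega_N.$$

*In particular, every DDP satisfying (2.2) has a deterministic low discrepancy grid with $\|V-V_P\|\le C\beta\Lambda B\omega_N$.*

**Proof:** Draw $X_J$ from $\mu$ and take every $W_j=f$. The preceding argument bounds both quantities in root mean square, so some realization satisfies both bounds with a larger constant. For the last claim take $\mu=\lambda$ and $f=V$ in Lemma 2.1. ∎

### 3.3 Faster Rates Via Quadrature Weights

If the transition density is smoother, a tailored grid can be compressed by Carathéodory's theorem, as in the kernel quadrature of Hayakawa, Oberhauser and Lyons (2022). Utility remains merely bounded and measurable.

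**Theorem 3.2:** *Let $d\ge2$ and let $r\ge2$ be an integer. Suppose the derivatives $\partial_{s'}^\alpha p(s'|s,a)$ with $\max_j\alpha_j\le r$ are continuous in $s'$ and uniformly bounded. Then a randomized algorithm finds, in $O(N^{2r}(\log N)^d)$ operations, a weighted grid with at most $N$ points and*

$$\operatorname{rms}\|V-V_P\|=O\big(N^{-r}(\log N)^{(r+1)(d-1)}\big).$$

*The implied constants depend on $r$ and on the DDP.*

**Proof:** I use the standard sparse grid estimate (Smolyak, 1963; Dũng, Temlyakov and Ullrich, 2018). For large $N$ there is an explicit space $\mathcal L$ of piecewise polynomials, containing the constants and of dimension $n\le N/2$, that approximates every $p(\cdot|s,a)$ uniformly to within

$$\eta=O\big(N^{-r}(\log N)^{(r+1)(d-1)}\big).$$

Let $X$ be a tailored grid with $N^r$ points. Compute $W$ by successive approximations, with $\|W\|\le B$ and $\|W-V_X\|\le BN^{-r}$.

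By Carathéodory's theorem, there is a weighted grid $P$ on at most $2n$ points of $X$ such that $\lambda_P$ and $\lambda_X$ agree on $\mathcal L+W\mathcal L$. Gaussian elimination on successive batches of $4n$ points finds it in $O(N^rn^2)$ operations.

Replacing $p(\cdot|s,a)$ by its approximation in $\mathcal L$ gives

$$e_P(1)\le KD(1,X)+2\eta,\qquad e_P(V)\le KD(V,X)+2B\eta+2K\|V-W\|.$$

By Theorem 3.1 and (3.4), the terms not involving $\eta$ are $O(N^{-r}(\log N)^{d-1/2})$ in root mean square. Since $(r+1)(d-1)\ge d-\frac12$, Lemma 2.1 completes the proof. ∎

## 4. A Test Problem on Which No Equal-Weight Grid Does Better

### 4.1 A Volume Bound Via Random Riesz Products

Tusnády's problem asks for the combinatorial discrepancy of boxes. Its order was recently shown to be $(\log n)^{d-1/2}$ by Wei (2026) for $d=2$, and by Wengiel (2026) and Lei (2026) for $d\ge3$. Bilyk, Neumayer and Ullrich (2026) settled the related small ball problem.

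A grid may place several points in one small region, so I need a volume bound rather than a statement about two-colorings. Lemma 4.1 is a form of these authors' result, and I claim no novelty for it. I include a proof of the exact form required. It uses Riesz products, as in Halász (1981), with random coefficients.

**Lemma 4.1:** *Let $d\ge2$. There is $c_*>0$, depending only on $d$, with the following property. For $k\ge1$ put $H=\binom{k+d-1}{d-1}$ and $n=2^kH$. There are points $y_1,\dots,y_n\in S$, distinct in every coordinate, such that the set*

$$\mathcal C=\{x\in[-1,1]^n:\|x\|_y\le c_*k^{d-1/2}\},\qquad\text{where }\ \|x\|_y=\sup_z\Big|\sum_{i:\,y_i\le z}x_i\Big|,$$

*has volume at most $32^{-n}$.*

**Proof:** There are $n$ dyadic boxes $R$ of volume $2^{-k}$, and almost every point lies in $H$ of them. Let $h_R$ be the product of the Haar functions of the sides of $R$, each equal to $-1$ on the left half and $1$ on the right. Put

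$$\tau_R(y)=2^k\int_{[y,\mathbf 1]}h_R.$$

This function is supported on $R$, takes values in $[0,1]$, and has $\int\tau_R^2=12^{-d}2^{-k}$.

For $z,z'\in S$, let $\ell_j$ be the number of leading binary digits they share in coordinate $j$, and let $i=\sum_j\ell_j-k$. Let $q(z,z')$ count the boxes $R$ containing both points. Then $q=0$ if $i<0$. Otherwise $q\le(i+1)^{d-1}$ and $q\le(k+1)^{d-1}$, and hence

$$q\le(i+1)(k+1)^{d-2}.\tag{4.1}$$

For independent uniform $z,z'$, the $\ell_j$ are independent with $\Pr(\ell_j=m)=2^{-m-1}$. A given value $i\ge0$ then has probability at most $H(i+1)^{d-1}2^{-k-i}$. Therefore $\mathbb Eq^2\le CH2^{-k}$.

*Step 1: choosing the points.* Take the $y_i$ independent and uniform. Define the matrices $\Theta_{R,i}=H^{-1/2}\tau_R(y_i)$ and $M=\Theta^\top\Theta$. Then

$$M_{ii}\le1,\qquad \mathbb EM_{ii}=12^{-d},\qquad 0\le M_{ij}\le q(y_i,y_j)/H.$$

It follows that $\mathbb E\operatorname{tr}M^2\le Cn$. By Markov's inequality, applied to $n-\operatorname{tr}M$ and to $\operatorname{tr}M^2$, we can fix points with distinct coordinates such that

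$$\operatorname{tr}M\ge c_0n,\qquad \operatorname{tr}M^2\le n/c_0,$$

where $c_0>0$ depends only on $d$. Let $F$ be the span of the eigenvectors with eigenvalue at least $c_0/2$. These eigenvalues sum to at least $c_0n/2$, so Cauchy–Schwarz gives $\dim F\ge c_0^3n/4$.

*Step 2: the Riesz product.* Let $0<\eta\le\frac12$ and $t=\eta(k+1)^{1-d/2}$. Let the $g_R$ be independent standard normals, and put $\xi_R=g_R1\{|g_R|\le1/t\}$. Define $\Pi$ and $\Phi$ by

$$\Pi=\prod_R(1+t\xi_Rh_R)=1+t\sum_R\xi_Rh_R+\Phi.$$

Then $\Pi\ge0$ and $\mathbb E\Pi(z)=1$.

Distinct monomials in $\xi$ are orthogonal. Consequently $\mathbb E\Phi(z)\Phi(z')$ depends only on $(\ell_1,\dots,\ell_d)$. By (4.1), $t^2q\le(i+1)/4$ when $i\ge0$. Since $e^{1/4}<\sqrt2$,

$$|\mathbb E\Phi(z)\Phi(z')|\le\sum_{j\ge2}\binom qjt^{2j}\le t^4q^2e^{t^2q}\le Ct^42^{i/2}.\tag{4.2}$$

Expand $\Phi=\sum_h\gamma_hh$ in the full tensor Haar basis, in which each factor is a Haar function or the constant one. Each $h$ has modulus one on a dyadic box of volume $2^{-m(h)}$ and vanishes elsewhere.

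The coefficients $\gamma_h$ are uncorrelated. Indeed, given two distinct basis functions, one can swap the halves of a dyadic interval in one coordinate so as to negate one function and fix the other. This swap preserves Lebesgue measure and all the $\ell_j$.

Averaging (4.2) over pairs of points in the support of $h$ gives

$$\mathbb E\gamma_h^2\le Ct^42^{(m(h)-k)/2}.$$

Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ collects the terms with $m(h)\le k$. A point lies in the supports of at most $C(m+1)^{d-1}$ basis functions with $m(h)=m$. Hence, for $d\ge3$,

$$\mathbb E\int\Phi_0^2\le CHt^4\le C(k+1)^{3-d}\le C.$$

For $d=2$ we have $\Phi_0=0$. This is because a nonzero product of two or more distinct $h_R$ is, up to sign, the Haar function of a smaller box.

Finally put $\rho(y)=\int_{[y,\mathbf 1]}\Phi_1$. The integral $\int_{[y,\mathbf 1]}h$ is at most $2^{-m(h)}$ in modulus and vanishes off the support of $h$. So for every $y$,

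$$\mathbb E\rho(y)^2\le C\sum_{m>k}(m+1)^{d-1}4^{-m}t^42^{(m-k)/2}\le CH4^{-k}t^4.$$

*Step 3: width and volume.* Take $c_*=\eta^2$ and $\Delta=c_*k^{d-1/2}$. For $x\in\mathcal C$, the function $\sum_ix_i1\{y_i\le z\}$ is bounded by $\Delta$. Integrating it against $t\sum_R\xi_Rh_R=\Pi-1-\Phi_0-\Phi_1$ gives

$$t2^{-k}\sqrt H\,\langle\xi,\Theta x\rangle\le\Delta\int(\Pi+1+|\Phi_0|)+\sum_i|\rho(y_i)|.$$

The right side does not depend on $x$. Since $tH^{3/2}\ge c\eta k^{d-1/2}$ and $t\le\eta$,

$$\mathbb E\sup_{x\in\mathcal C}\langle\xi,\Theta x\rangle\le Cn\Big(\frac{\Delta}{tH^{3/2}}+t\Big)\le C\eta n.$$

The variables $g_R-\xi_R$ are independent and centered, with variance at most $3t^2$. Replacing $\xi$ by $g$ therefore adds at most $\sqrt n(3t^2\operatorname{tr}M)^{1/2}\le2\eta n$. So $\Theta\mathcal C$ has Gaussian width at most $C\eta n$.

Sudakov's inequality states that a set of Gaussian width $w$ is covered by at most $\exp(Cw^2/\epsilon^2)$ Euclidean balls of radius $\epsilon$ (Ledoux and Talagrand, 1991, Theorem 3.18). By the definition of $F$, the set $\mathcal C$ thus splits into at most $e^n$ pieces whose projections on $F$ have diameter at most $C_1\eta\sqrt n$. Their projections on $F^\perp$ have norm at most $\sqrt n$.

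Dilating $F$ by $1/(C_1\eta)$ places each piece in a ball of radius $\sqrt{2n}$, whose volume is at most $6^n$. Hence

$$\operatorname{vol}\mathcal C\le(6e)^n(C_1\eta)^{\dim F}.$$

This is at most $32^{-n}$ when $\eta$ is small enough in terms of $d$. ∎

### 4.2 The Test Problem

The problem below is the same for all $N$. Its value function forces a good grid to solve a hard rounding problem at every scale.

**Theorem 4.1:** *Let $d\ge2$ and $\beta\in(0,1)$. There is a DDP with one action, $\|u\|\le2$ and $K\le4$ such that, for all sufficiently large $N$, every equal-weight grid of $N$ points satisfies*

$$\|V-V_P\|\ge c\beta\,\omega_N.$$

**Proof:** *Step 1: a set that every grid counts badly.* For each large integer $j$, apply Lemma 4.1 with $k=\lfloor j/(2d)\rfloor$, and put $\Delta=c_*k^{d-1/2}$. Then $\Delta\le n$ and $j<n$.

Given $\alpha\in[\frac12,1]$, call $\theta\in[0,1]^n$ *roundable* if $\|\kappa-\alpha\theta\|_y\le\Delta/2$ for some vector $\kappa$ of nonnegative integers. Such a $\kappa$ has $\sum_i\kappa_i\le2n$, which leaves at most $\binom{3n}{n}\le8^n$ choices. Two vectors $\theta,\theta'$ rounded by the same $\kappa$ satisfy $\alpha(\theta-\theta')\in\mathcal C$. The roundable vectors therefore have volume at most

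$$8^n\cdot2^n\cdot32^{-n}=2^{-n}.$$

Since $j<n$, we can choose one $\theta$ that is not roundable for any of the values $\alpha=N2^{-j-1}$ with $2^j\le N<2^{j+1}$.

Divide the cube $(\frac1{j+1},\frac1j]^d$ into $n^d$ equal half-open subcubes. For large $j$ each has volume at least $2^{-j-1}$. Assign to $y_i$ the subcube whose position in each coordinate is the rank of $y_i$ in that coordinate. Inside it choose a box $U_{j,i}$ of volume $\theta_i2^{-j-1}$. Let $U\subset[0,\frac12]^d$ be the union of these boxes over all $i$ and all large $j$.

Given a grid with $2^j\le N<2^{j+1}$ points, define

$$b(z)=N(\lambda_P-\lambda)(U\cap[0,z]),$$

and let $\kappa_i$ count the grid points in $U_{j,i}$. We have $N\lambda(U_{j,i})=\alpha\theta_i$. Each sum appearing in $\|\kappa-\alpha\theta\|_y$ equals $b(z)-b(\frac1{j+1}\mathbf 1)$ for some corner $z$ of a subcube. Consequently,

$$\sup_{z\in[0,1/2]^d}|b(z)|\ge\Delta/4\ge c(\log N)^{d-1/2}.\tag{4.3}$$

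*Step 2: the decision process.* Let $\sigma=\lambda(U)\in(0,\frac14]$ and $U'=\{s:s^{(1)}>1-\sigma\}$. Put $p(\cdot|s)=g_s/\int g_s$, where

$$g_s=\begin{cases}1+1_{[0,s]}+\gamma(s)1_{U'}&\text{if }s\in[0,\frac12]^d,\\ 1+1_{U'}&\text{if }s\in U',\\ 1&\text{otherwise,}\end{cases}\qquad\quad\gamma(s)=\frac{\lambda(U\cap[0,s])}{\sigma}.$$

Then $1\le g_s\le2$ and $K\le4$. Write $E$ and $E_P$ for the two Markov operators. Set

$$V=1_U-1_{U'},\qquad u=V-\beta EV.$$

Thus $V$ is the value function and $\|u\|\le2$. Direct integration gives $EV=-\sigma/(1+\sigma)$ on $U'$, and $EV=0$ elsewhere.

*Step 3: the error.* Let $\epsilon=\|V-V_P\|$. From $V_P-V=\beta(E_PV_P-EV)$ we get $\|E_PV-EV\|\le2\epsilon/\beta$. Multiplying by $\sum_ig_s(s_i)\le2N$ shows that, for every $s$,

$$\Big|\sum_ig_s(s_i)\big[V(s_i)-EV(s)\big]\Big|\le\zeta,\qquad \zeta=4N\epsilon/\beta.$$

Put $x=N(\lambda_P-\lambda)(U)$ and $x'=N(\lambda_P-\lambda)(U')$. In the three cases defining $g_s$, the sum equals, respectively,

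$$x-x'+b(s)-\gamma(s)x',\qquad x-x'-\frac{x'}{1+\sigma},\qquad x-x'.$$

The last two expressions give $|x'|\le3\zeta$. The first then gives $|b(s)|\le5\zeta$ on $[0,\frac12]^d$. Comparison with (4.3) proves the theorem. ∎

Theorems 3.1 and 4.1 together show that, for $d\ge2$, $\omega_N$ is exactly the best order that equal-weight grids can guarantee under (2.2).

## 5. Error Bounds for Grids Chosen in Advance

### 5.1 Error Bounds for Arbitrary Grids Via Convexity

**Theorem 5.1:** *Let $d\ge2$, and suppose that (2.2) holds and $A(s)=A$ for all $s$. Suppose $u(s,a)$ and $p(s'|s,a)$ are twice continuously differentiable in $s$, with uniformly bounded first and second derivatives. Then every grid satisfies*

$$\|V-V_P\|=O\big((D_N^*)^{2/d}\big),$$

*with a constant that depends only on the DDP.*

**Proof:** Each function $u(\cdot,a)+\beta E_aV$ has bounded first and second derivatives. So $V+M|s|^2$ is convex and Lipschitz for some $M$, and $V$ is a difference of two convex Lipschitz functions. Write $D=D_N^*$. By Lemma 2.1, it suffices to prove

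$$D(G,P)\le C(\|G\|+L)D^{2/d}\tag{5.1}$$

for convex $G$ with Lipschitz constant $L$. Extend $G$ to $\mathbb R^d$ with these two properties. By mollification we may assume that $G$ is smooth.

Let $Z$ have a smooth symmetric density supported in the unit ball, and put $G_h(x)=\mathbb EG(x+hZ)$. This is even and convex in $h$, so

$$2G_h-G_{2h}\le G\le G_h.\tag{5.2}$$

The nonnegative function $\partial_j^2G$ has integral at most $2L$ along any line in direction $j$. The Hessian is bounded in norm by its trace. Taylor's formula therefore gives

$$\int_S(G_h-G)\le CLh^2.\tag{5.3}$$

For $x\le z$, the fundamental theorem of calculus gives

$$G_h(x)=\sum_{I\subseteq\{1,\dots,d\}}(-1)^{|I|}\int_{[x_I,z_I]}\partial_IG_h(y_I,z_{-I})\,dy_I.$$

Integrating over $x\in[0,z]$ against $\lambda_P-\lambda$ yields

$$D(G_h,P)\le D\,\sup_z\sum_I\int_{[0,z_I]}|\partial_IG_h(y_I,z_{-I})|\,dy_I.$$

For $h\le2$, the terms with $|I|\le1$ are at most $C(\|G\|+L)$. If $I$ contains distinct indices $i,j$, let $\partial_i\partial_j$ act on $G$ and the other derivatives on the mollifier. Convexity gives $|\partial_i\partial_jG|\le\frac12(\partial_i^2G+\partial_j^2G)$. This has integral at most $2L$ over any unit square in directions $i,j$. Such a term is therefore at most $CLh^{2-|I|}$, and

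$$D(G_h,P)\le C(\|G\|+L)Dh^{2-d}.$$

Combining this with (5.2) and (5.3), at scales $h\le1$ and $2h$, gives

$$D(G,P)\le C(\|G\|+L)(h^2+Dh^{2-d}).$$

The choice $h=D^{1/d}$ proves (5.1). ∎

### 5.2 Lower Bounds in a Linear Test Problem

Consider the two-action problem with

$$p\equiv1,\qquad u(s,0)=0,\qquad u(s,1)=\theta\cdot s-t.\tag{5.4}$$

It satisfies the hypotheses of Theorem 5.1. With $f(s)=\max(0,\theta\cdot s-t)$, its value function is $V=f+\frac\beta{1-\beta}\int f\,d\lambda$. The same formula with $\lambda_P$ in place of $\lambda$ gives $V_P$. Hence

$$\|V-V_P\|=\frac\beta{1-\beta}\Big|\int f\,d(\lambda_P-\lambda)\Big|.\tag{5.5}$$

**Theorem 5.2:** *Let $d\ge3$, and take $\theta=\mathbf 1$ and $t=\frac12$ in (5.4). For every sufficiently large $N$ there is an $N$-point grid with*

$$D_N^*\le C\omega_N\qquad\text{and}\qquad\|V-V_P\|\ge c\,\frac{\beta}{1-\beta}\,\omega_N^{2/d}.$$

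*Thus the order in Theorem 5.1 cannot be improved, and the bound $O(D_N^*)$ is false without a hypothesis such as $K_1<\infty$.*

**Proof:** Choose a smooth $\Psi$ supported in $(-1,1)$ with $|\Psi^{(d)}|\le1$ and $\Psi^{(d-2)}(0)>0$. Put $h=\omega_N^{1/d}$, which is less than $\frac12$ for large $N$. Let $\ell(s)=\sum_js^{(j)}-\frac12$ and

$$\rho(s)=\Psi^{(d)}(\ell(s)/h)=h^d\,\partial_1\cdots\partial_d\big[\Psi(\ell(s)/h)\big].$$

The integral of $\rho$ over a box is $h^d$ times an alternating sum of $\Psi(\ell/h)$ over its corners. For the box $S$ all these terms vanish. So $\mu=(1+\rho)\lambda$ is a probability measure with $\|\mu-\lambda\|_*\le C\omega_N$.

Under $\lambda$, the sum of the coordinates has density $y^{d-1}/(d-1)!$ on $[0,1]$. Two integrations by parts give $\int_0^1y\Psi^{(d)}(y)\,dy=\Psi^{(d-2)}(0)$. Therefore

$$\int f\,d(\mu-\lambda)=\int_0^hy\,\Psi^{(d)}(y/h)\frac{(y+\frac12)^{d-1}}{(d-1)!}\,dy=\frac{2^{1-d}\Psi^{(d-2)}(0)}{(d-1)!}\,h^2+O(h^3).$$

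Apply Corollary 3.1 to $\mu$ and $f$. The resulting grid has $D_N^*\le C\omega_N$ and

$$\int f\,d(\lambda_P-\lambda)\ge ch^2-Ch^d.$$

Since $d\ge3$, equation (5.5) gives the result. ∎

These grids are constructed separately for each $N$, and the theorem does not assert that Sobol' grids perform this poorly. The next bound applies to every grid chosen in advance, including Sobol' and scrambled grids. It is the analogue for the cube of the zonoid bound of Bourgain, Lindenstrauss and Milman (1989). The proof uses the Sobolev embedding for ridge functions, as in Mao, Siegel and Xu (2024).

**Proposition 5.1:** *Let $d\ge2$. For every deterministic or random weighted grid of $N$ points, there is a problem (5.4) with $|\theta|=1$ and $|t|\le2\sqrt d$ such that*

$$\operatorname{rms}\|V-V_P\|\ge c\,\frac\beta{1-\beta}\,N^{-\frac12-\frac3{2d}}.$$

**Proof:** Fix a realization. Put $\nu=\lambda_P-\lambda$ and $F(\theta,t)=\int\max(0,\theta\cdot x-t)\,d\nu(x)$.

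Divide $S$ into $q^d$ equal cubes, where $q=\lceil(2N)^{1/d}\rceil$. At least half have no grid point in their interior. Let $\varphi$ be a sum of dilated copies of a fixed smooth nonnegative bump, one in each such cube. Then

$$\Big|\int\varphi\,d\nu\Big|\ge c,\qquad\|\varphi\|_{H^{(d+3)/2}(\mathbb R^d)}\le Cq^{(d+3)/2}.$$

Fourier inversion in polar coordinates gives $\varphi(x)=\int_{|\theta|=1}\varphi_\theta(\theta\cdot x)\,d\theta$, where

$$\varphi_\theta(y)=\int_0^\infty\hat\varphi(\rho\theta)\rho^{d-1}e^{2\pi i\rho y}\,d\rho.$$

By Plancherel's theorem, $\int\|\varphi_\theta\|_{H^2(\mathbb R)}^2\,d\theta\le Cq^{d+3}$.

Let $\chi$ be smooth, equal to one on $[-\sqrt d,\sqrt d]$, and supported in $(-2\sqrt d,2\sqrt d)$. Taylor's formula gives

$$\int\varphi\,d\nu=\iint(\chi\varphi_\theta)''(t)F(\theta,t)\,dt\,d\theta.$$

By Cauchy–Schwarz, the integral of $F^2$ over $|\theta|=1$ and $|t|\le2\sqrt d$ is at least $cq^{-d-3}\ge cN^{-1-3/d}$. Take expectations over the grid, choose $(\theta,t)$ at least as bad as the average, and use (5.5). ∎

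For $d\ge4$, this lower bound exceeds the error of tailored grids by a power of $N$, up to logarithms.

## 6. Conclusion

This paper has replaced a regularity hypothesis on the unknown value function by a procedure for choosing the grid. For $d\ge2$, bounded measurable utility and transition densities of uniformly bounded variation, the best order that equal-weight grids can guarantee is $(\log N)^{d-1/2}/N$. A randomized algorithm attains it in nearly quadratic time, with the embedded MDP unchanged. For $d\ge3$, low discrepancy by itself guarantees only $N^{-2/d}$ up to logarithms, even with linear utilities.

Three limitations remain. First, the results concern fixed $d$. Both $C$ and $K$ may grow rapidly with the dimension, so the objections of Bray (2022) to claims of breaking the curse of dimensionality still apply. Second, the problem in Theorem 4.1 has discontinuous utility, and I do not know the optimal order for equal weights when the primitives are smooth. Third, the exact rates of the Sobol' and Tezuka grids on smooth problems with a kink remain undetermined. Theorem 5.1 and Proposition 5.1 only bracket their worst case.
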